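\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=25mm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{criterion}{Criterion}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{method}{Method}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}

\title{Stable Minimal Sufficiency in Dominated Models:\\ A Necessary and Sufficient Likelihood-Ratio Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal sufficient statistic can be computed from every sufficient statistic, but possibly not from one that is only nearly sufficient. For a statistic $T$ in a dominated model on a standard Borel space, let $\omega_T(\eps)$ be the worst-case error probability of recovering $T$ from a possibly randomized statistic of Le Cam insufficiency at most $\eps$. Both the error and the insufficiency are uniform in the parameter. We determine $\omega_T(\eps)$, up to universal factors and an additive term of order $\eps$, by a quantitative form of the Lehmann--Scheff\'e criterion. This gives a necessary and sufficient condition for stability. We then show that random samples from any dominated family of finite Hellinger dimension, regular or not, admit for each $\delta>0$ a statistic of insufficiency at most $\delta$ with $\omega_T(\eps)\le C\eps^\alpha$, where $C$ and $\alpha$ do not depend on the sample size. A sequence of statistics is asymptotically sufficient exactly when it asymptotically determines these statistics. Finally, for convex classes of densities that are compact in the uniform norm and bounded away from zero, we prove that such asymptotically minimal statistics exist if, and only if, the class is finite-dimensional. In particular, they do not exist for H\"older balls of densities bounded away from zero, although they do for the class of all symmetric densities.
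\end{abstract}

\section{Introduction}
\label{sec:intro}

Minimal sufficiency is a universal property: a minimal sufficient statistic is contained in every reduction of the data that loses no information. In dominated models it is found by comparing the likelihoods at pairs of sample points \citep{LS1950,Bahadur1954}. \citet{CP2026} showed that the textbook form of this comparison can be defeated by altering the densities $f_\theta$ on null sets. Building on \citet{Sato1996}, they gave forms that are immune to such alterations. We work throughout with dominated models on standard Borel spaces (see Appendix~\ref{sec:background}), where their main method reads as follows.

\begin{criterion}
\label{crit}
A sufficient statistic $T$ is minimal sufficient if there is a non-empty countable set $\Theta_0\subseteq\Theta$ such that, whenever $T(x)\ne T(y)$, no $h>0$ satisfies $f_\theta(x)=hf_\theta(y)$ for all $\theta\in\Theta_0$.
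\end{criterion}

A model is seldom known up to null sets, however, and most reductions in use are not exactly sufficient. They are sufficient for a nearby model, or only asymptotically. This paper asks whether the universal property survives in that situation. Is there a nearly sufficient statistic that \emph{every} accurate enough reduction must contain, and can it be recognized from the likelihood?

We measure the loss of sufficiency by a form of the insufficiency of \citet{LeCam1974}. Let $S$ be a possibly randomized statistic. Given a Markov kernel $K$, draw $X^*$ from $K(S,\cdot)$, independently of $X$ given $S$. With $\|P-Q\|:=\sup_E|P(E)-Q(E)|$, define
\[
\eta(S):=\inf_K\,\sup_{\theta\in\Theta}\big\|\Law_\theta(X,S)-\Law_\theta(X^*,S)\big\|.
\]
For instance, $\eta(S)\le2\eps$ if $S$ is sufficient for a dominated model $\{Q_\theta\}$ with $\sup_\theta\|P_\theta-Q_\theta\|\le\eps$. For a non-randomized statistic $T$, define
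\[
e(T\mid S):=\inf_\phi\,\sup_{\theta\in\Theta}P_\theta\big(T\ne\phi(S)\big),
\qquad
\omega_T(\eps):=\sup\{e(T\mid S):\eta(S)\le\eps\},
\]
where $\phi$ ranges over measurable maps. We call $T$ \emph{stable} if $\omega_T(\eps)\to0$ as $\eps\downarrow0$. Even in the normal model no sufficient statistic is stable, so a tolerance $\delta>0$ has to be allowed. For a sequence of models, we say that statistics $T_{n,\delta}$, $0<\delta<1$, form an \emph{asymptotically minimal sufficient family} if, for every $\delta$,
\[
\eta(T_{n,\delta})\le\delta\ \text{ for all large }n,
\qquad
e(T_{n,\delta}\mid S_n)\to0\ \text{ whenever }\eta(S_n)\to0 .
\]

We prove three results. Method~\ref{m:crit} replaces ``the likelihoods are not proportional'' in Criterion~\ref{crit} by a weighted distance from proportionality. The resulting quantity $\gamma_T$ satisfies
\[
\tfrac1{13}\big(\gamma_T(\eps)-2\eps\big)\le\omega_T(\eps)\le8\gamma_T(\eps)+2\eps
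\]
for every statistic in every model of our setting. Method~\ref{m:exist} uses it to construct an asymptotically minimal sufficient family for random samples from any family of finite Hellinger dimension. No smoothness, common support or limit experiment is required. Method~\ref{m:convex} proves the converse for convex classes of densities that are uniformly compact and bounded away from zero: in infinite dimension, no such family exists.

The closest earlier work we know is that of \citet{Kudo1970} and \citet{Kusama1976}, who characterize approximately sufficient sequences of $\sigma$-algebras in one fixed model, and the theory of distinguished statistics for convergent experiments \citep{LeCam1986}. Those results are qualitative. Another line of work constructs particular nearly sufficient statistics and bounds their loss or their size \citep{HayashiTan2018,HircheWinter,BarberJanson2022,Bhaduri2025,Bansal2026}. Our question concerns all nearly sufficient statistics at once. To our knowledge, neither a criterion nor existence and non-existence theorems were available for it with uniformity in the parameter and in the sample size. Borrowed techniques are credited where they are used.

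Section~\ref{sec:counter} shows by counterexamples that the exact theory is unstable. Section~\ref{sec:methods} states the three methods and applies them, and Section~\ref{sec:proofs} proves them. Appendix~\ref{sec:background} lists our conventions and the standard results we quote. We write $\mathbb N=\{0,1,2,\dots\}$.

\section{Counterexamples}
\label{sec:counter}

The first counterexample shows that the statistic certified by Criterion~\ref{crit} can change completely under an arbitrarily small perturbation of the model.

\begin{counterexample}
\label{c:1}
Let $\varphi$ be the standard normal density, $0<a<1$ and $n\ge2$. Let $X_1,\dots,X_n$ be a random sample with density $\varphi(x-\theta)\{1+a\,\mathrm{sign}(x-\theta)\}$, $\theta\in\mathbb R$. The log-likelihood jumps at each observation by an amount proportional to its multiplicity, and these jumps are determined by the values at rational $\theta$. By Criterion~\ref{crit}, the order statistic $T$ is minimal sufficient. The model lies within $na/2$ of the normal model, so $\eta(\overline X)\le na$. Yet the conditional law of $T$ given $\overline X$ has no atoms, and hence $e(T\mid\overline X)=1$.
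\end{counterexample}

The second shows that the difficulty is present without any perturbation.

\begin{counterexample}
\label{c:2}
Let $X_1,\dots,X_n$ be a random sample from $N(\theta,1)$, $\theta\in\mathbb R$. Put $Y:=\sqrt n\,\overline X$ and $S_s:=\lfloor Y/s\rfloor$ for $s>0$. Reconstruct $Y$ uniformly in its cell, and then $X$ from its conditional law given $Y$. Since the function $\varphi$ has total variation less than $1$, this gives $\eta(S_s)\le s$. A sufficient statistic $T$ determines $Y$ almost surely, so its law has no atoms, while $S_s$ takes countably many values. Therefore $\omega_T(\eps)=1$ for every $\eps>0$ and every sufficient $T$.
\end{counterexample}

\section{Stable Methods}
\label{sec:methods}

Let $\theta_0\in\Theta$ and let $U$ be a statistic. A \emph{certificate for $U$ at $\theta_0$} consists of a set $N\in\Sigma$ and a finitely supported weight function $w:\Theta\to[0,\infty)$ such that
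\begin{equation}
\label{eq:cert}
\sum_\theta w_\theta\,|f_\theta(x)-hf_\theta(y)|\ \ge\ f_{\theta_0}(x)
\quad\text{for all }h\ge0\text{ and }x,y\notin N\text{ with }U(x)\ne U(y).
\end{equation}
Write $|w|:=\sum_\theta w_\theta$ and define
\[
\gamma_T(\eps):=\sup_{\theta_0\in\Theta}\ \sup_U\ \inf_{(N,w)}\big\{P_{\theta_0}(N)+\eps|w|\big\},
\]
where $U$ ranges over the finitely valued measurable functions of $T$, and $(N,w)$ over the certificates for $U$ at $\theta_0$. A certificate for $T$ serves for every such $U$. Each certificate involves finitely many densities, so a change of versions can be absorbed into $N$ and leaves $\gamma_T$ unchanged.

\begin{method}
\label{m:crit}
For every statistic $T$ in a dominated model on a standard Borel space and every $\eps>0$,
\[
\frac{\gamma_T(\eps)-2\eps}{13}\ \le\ \omega_T(\eps)\ \le\ 8\gamma_T(\eps)+2\eps .
\]
In particular, $T$ is stable if, and only if, $\gamma_T(\eps)\to0$ as $\eps\downarrow0$.
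\end{method}

The lower bound says that pairwise likelihood comparisons detect every obstruction to stability. Its proof produces a randomized statistic that reports a pair of sample points, one of which is the true one.

\begin{example}
\label{ex:normal}
In Counterexample~\ref{c:2}, let $T:=S_\delta$ with $\delta\le1$, so that $\eta(T)\le\delta$. Fix $\theta_0$ and $0<s\le1$. Let $N$ be the set where $Y$ is within $s$ of $\delta\mathbb Z$; then $P_{\theta_0}(N)\le Cs/\delta$ with $C$ universal. Give weight $4/s$ to each of $\theta_0$ and $\theta_0\pm n^{-1/2}$. At any $x$, one of the two likelihood ratios $\exp\{\pm(Y-\sqrt n\theta_0)-1/2\}$ is at least $e^{-1/2}$. Moreover,
\[
|1-h|+|1-he^{d}|\ge1-e^{-|d|}\ge s/2\qquad(h\ge0,\ |d|\ge2s).
\]
Hence (\ref{eq:cert}) holds. Taking $s=\sqrt{\eps\delta}$ gives $\omega_T(\eps)\le C'\sqrt{\eps/\delta}$, with $C'$ universal.
\end{example}

\begin{example}
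\label{ex:sym}
Consider a random sample of size $n$ from an unknown density on $\mathbb R$ that is symmetric about $0$. The ordered absolute values $T$ are minimal sufficient \citep{CP2026}. We show that $\omega_T(\eps)\le26\eps$ for every $n$.

Fix a symmetric density $f$ and a finitely valued function $U$ of $T$. Use the quantiles of $|X_1|$ to split $\mathbb R$ into $2k$ symmetric cells of equal probability, with $k$ a power of $2$. By martingale convergence, there is a set $N$, whose probability tends to $0$ as $k\to\infty$, outside which the observations occupy distinct cells and $U$ is a function of the set $I(x)$ of occupied cells. For each set $B$ of $k$ cells, let $f_B$ equal $2f$ on these cells and $0$ elsewhere.

If $x,y\notin N$ and $U(x)\ne U(y)$, choose $j\in I(y)\setminus I(x)$. When $I(x)\subseteq B$ and $j\notin B$, we have $|f_B^{\otimes n}(x)-hf_B^{\otimes n}(y)|=2^nf^{\otimes n}(x)$ for every $h$. The proportion of such $B$ tends to $2^{-n-1}$. Equal weights of total mass $3$ therefore give a certificate for large $k$. Thus $\gamma_T(\eps)\le3\eps$, and Method~\ref{m:crit} applies.
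\end{example}

The next method constructs stable statistics. Its hypotheses are dimension conditions in the sense of \citet{LeCam1973} and \citet{Birge1983}. The statistic is obtained by rounding the normalized likelihood on a weighted countable subfamily.

\begin{method}
\label{m:exist}
Consider a dominated model on a standard Borel space. Suppose that there are a pseudo-metric $\rho$ on $\Theta$ and constants $A,D\ge1$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\|P_\theta-P_{\theta'}\|\le A\rho(\theta,\theta')$ for all $\theta,\theta'$;
\item $1-\|P_\theta-P_{\theta'}\|\le A\{1+\rho(\theta,\theta')\}^{-D-1}$ for all $\theta,\theta'$;
\item for $R\ge r>0$, every $r$-separated subset of a ball of radius $R$ has at most $A(R/r)^D$ points.
\end{enumerate}
Then, for each $\delta\in(0,1)$, there is a countably valued statistic $T_\delta$ such that
\[
\eta(T_\delta)\le\delta\qquad\text{and}\qquad\omega_{T_\delta}(\eps)\le C\eps^\alpha\quad\text{for all }\eps>0.
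\]
Here $\alpha>0$ depends only on $D$, and $C$ only on $A$, $D$ and $\delta$.
\end{method}

\begin{corollary}
\label{cor}
Suppose that a sequence of models satisfies the hypotheses of Method~\ref{m:exist} with the same $A$ and $D$. This holds for random samples of size $n$ from any dominated family of finite Hellinger dimension (Definition~\ref{def:dim}). Then the statistics $T_{n,\delta}$ form an asymptotically minimal sufficient family. Moreover, for any possibly randomized statistics $S_n$,
\[
\eta(S_n)\to0\quad\Longleftrightarrow\quad e(T_{n,\delta}\mid S_n)\to0\ \text{ for every }\delta\in(0,1).
\]
\end{corollary}

We have not optimized $\alpha$, and Example~\ref{ex:normal} shows that particular models allow a much better exponent than our proof gives. The freedom in choosing $\rho$ accommodates unbounded parameter spaces.

\begin{example}
For the Cauchy location family, the Hellinger affinity of two laws at distance $d$ lies between $1-c_1d^2$ and $(1+c_2d^2)^{-1/4}$ for some $c_1,c_2>0$. Indeed, the Fisher information is finite and positive, and the affinity is $O(d^{-1}\log d)$ as $d\to\infty$. For $n\ge4$, the affinity of the samples is then at most $(1+c_2nd^2/4)^{-1}$. So Corollary~\ref{cor} applies with $\Theta=\mathbb R$, $\rho=\sqrt n\,|\theta-\theta'|$ and $D=1$.

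For the half-normal density $2\varphi(x-\theta)\mathbf 1_{[\theta,\infty)}(x)$, we have $1-\|P_\theta-P_{\theta'}\|=(2\int_d^\infty\varphi)^n$, where $d=|\theta-\theta'|$. This lies between $1-nd$ and $e^{-nd/2}$, so the corollary applies with $\rho=n|\theta-\theta'|$ and $D=1$.
\end{example}

The last method decides the existence question for compact convex classes.

\begin{method}
\label{m:convex}
Let $\nu$ be a probability measure on a standard Borel space. Let $\mathcal F$ be a convex set of $\nu$-densities that is norm compact in $L^\infty(\nu)$ and bounded below by a positive constant. Random samples from $\mathcal F$ admit an asymptotically minimal sufficient family if, and only if, $\mathcal F$ spans a finite-dimensional space.

More precisely, there is a universal $\delta_0>0$ with the following property. If the span is infinite-dimensional and $\eta(T_n)\le\delta_0$ for all large $n$, then there are non-randomized statistics $S_n$ with
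\[
\eta(S_n)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}e(T_n\mid S_n)\ge9/10 .
\]
\end{method}

\begin{example}
\label{ex:holder}
Let $\mathcal F$ consist of the densities $f\ge1/2$ on $[0,1]$ with $|f(x)-f(y)|\le B|x-y|^\beta$, where $B>0$ and $0<\beta\le1$. This class is convex and infinite-dimensional, and it is compact by the Arzel\`a--Ascoli theorem. It therefore has no asymptotically minimal sufficient family. The same argument applies to H\"older balls of higher order.
\end{example}

\citet{Mattner2001} proved that in every convex dominated model, once each observation has been reduced by sufficiency, the order statistic is minimal sufficient. The exact theory thus gives one answer for finite-dimensional convex classes, for Example~\ref{ex:holder} and for Example~\ref{ex:sym}, whereas the stable theory separates them. Example~\ref{ex:sym} also shows that finite dimension is not necessary for arbitrary convex classes.

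\section{Proofs}
\label{sec:proofs}

We say that a kernel $K$ has \emph{error at most $\eps$} for $S$ if the supremum in the definition of $\eta(S)$ is at most $\eps$. The first lemma expresses, in terms of likelihoods, the approximate exchangeability of $X$ and $X^*$ \citep[cf.][]{BarberJanson2022}.

\begin{lemma}
\label{l:sym}
Let $K$ have error at most $\eps$ for $S$. There are a $\sigma$-finite measure $\bar\mu$ on $\X^2$ and a measurable $k:\X^2\to[0,1]$ such that, for every $\theta$, the pair $(X,X^*)$ has $\bar\mu$-density $f_\theta(x)k(x,y)$ and
\begin{equation}
\label{eq:sym}
\int|f_\theta(x)k(x,y)-f_\theta(y)k(y,x)|\,d\bar\mu\le4\eps .
\end{equation}
If $f_{\theta_0}+f_{\theta_1}>0$ and $p:=f_{\theta_1}/(f_{\theta_0}+f_{\theta_1})$, then $\E_{\theta_0}|p(X)-p(X^*)|\le8\eps$.
\end{lemma}

\begin{proof}
The conditional law $R(x,dy)$ of $X^*$ given $X=x$ does not depend on $\theta$. Let $\bar\mu$ be the sum of $\mu(dx)R(x,dy)$ and its transpose, and let $k$ be the density of the first summand. If $X^{**}$ is a second conditionally independent draw from $K(S,\cdot)$, then $\Law_\theta(X,X^*)$ is within $\eps$ of the symmetric law $\Law_\theta(X^{**},X^*)$. It is therefore within $2\eps$ of its own transpose, which is (\ref{eq:sym}).

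For the last claim, put $a_i:=f_{\theta_i}(x)k(x,y)$ and $b_i:=f_{\theta_i}(y)k(y,x)$. Then
\[
(a_0+a_1)\{p(x)-p(y)\}=\{1-p(y)\}(a_1-b_1)-p(y)(a_0-b_0).
\]
Hence $a_0|p(x)-p(y)|\le|a_0-b_0|+|a_1-b_1|$, and we integrate.
\end{proof}

\begin{lemma}
\label{l:mono}
If $T$ is countably valued, then $\eta(S)\le2\eta(T)+e(T\mid S)$.
\end{lemma}

\begin{proof}
Let $K$ have error at most $\delta$ for $T$. Draw $X^*$ from $K(T,\cdot)$, and generate $S^*$ from $X^*$ as $S$ is generated from $X$. Then $\Law_\theta(T,S^*,X^*)$ is within $\delta$ of $\Law_\theta(T,S,X)$. The conditional law $K'$ of $X^*$ given $(T,S^*)$ can be chosen free of $\theta$. Drawing from $K'(T,S,\cdot)$ therefore reproduces $\Law_\theta(T,S,X)$ within $2\delta$. Using $K'(\phi(S),S,\cdot)$ instead adds at most $P_\theta(T\ne\phi(S))$.
\end{proof}

\begin{proof}[Proof of Method~\ref{m:crit}]
\emph{Upper bound.} Let $\eta(S)\le\eps<\eps'$, and let $K$ have error at most $\eps'$. Let $(N,w)$ be a certificate for $U$ at $\theta_0$. Where $k(x,y)>0$, apply (\ref{eq:cert}) with $h=k(y,x)/k(x,y)$ and multiply by $k(x,y)$. Integrating and using (\ref{eq:sym}), we obtain
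\[
P_{\theta_0}\big(U(X)\ne U(X^*),\ X\notin N,\ X^*\notin N\big)\le4\eps'|w|.
\]
Also $P_{\theta_0}(X^*\in N)\le P_{\theta_0}(N)+\eps'$. Hence $P_{\theta_0}(U(X)\ne U(X^*))\le4\gamma_T(\eps')+\eps'$. Let $U$ run through refining finite partitions that separate the values of $T$. The same bound follows for $P_{\theta_0}(T(X)\ne T(X^*))$.

Let $\phi(s)$ be the atom of mass greater than $1/2$ of the law of $T$ under $K(s,\cdot)$, if there is one, and a fixed value otherwise. This map is measurable: after embedding the range of $T$ in $\mathbb R$, such an atom is the median. On the event $T(X)\ne\phi(S)$, the conditional probability of $T(X^*)\ne T(X)$ given $(X,S)$ is at least $1/2$. So
\[
P_{\theta_0}\big(T\ne\phi(S)\big)\le8\gamma_T(\eps')+2\eps',
\]
and $\phi$ does not depend on $\theta_0$. Since $\gamma_T(\eps')\le(\eps'/\eps)\gamma_T(\eps)$, we may let $\eps'\downarrow\eps$.

\medskip
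\emph{Lower bound.} Fix $\theta_0$ and a finitely valued function $U$ of $T$. Let $g$ be the corresponding infimum in the definition of $\gamma_T(\eps)$. We may assume that $g>2\eps$, and we put $m:=6(g-2\eps)/13$. It suffices to find $S$ with $\eta(S)\le\eps$ and $e(T\mid S)\ge m/6$.

Write $P:=P_{\theta_0}$, $\X_0:=\{f_{\theta_0}>0\}$ and $\Lambda_\theta:=f_\theta/f_{\theta_0}$ on $\X_0$. Let $\mathcal D:=\{(x,y)\in\X_0^2:U(x)\ne U(y)\}$. Let $\mathcal C$ be the set of pairs $(\alpha,\beta)$ of measures on $\mathcal D$ such that $\alpha$ has mass $m$, both marginals of $\alpha$ are at most $P$, and $\alpha/2\le\beta\le3\alpha/2$. Define
\[
\ell_\theta(\alpha,\beta):=\big|\Lambda_\theta(x)\,\alpha-\Lambda_\theta(y)\,\beta\big|(\mathcal D),
\]
where the bars denote the variation of a signed measure.

\emph{Step 1: for every finitely supported probability $\pi$ on $\Theta$, some element of $\mathcal C$ satisfies $\sum_\theta\pi_\theta\ell_\theta\le6\eps$.} We use a measurable version of the fact that a maximal matching yields a vertex cover. Put $w:=\{m/(6\eps)\}\pi+2\cdot\mathbf 1_{\{\theta_0\}}$. Let $B$ be the set of $(x,y)\in\mathcal D$ such that, for some $h\ge0$,
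\begin{equation}
\label{eq:bad}
\sum_\theta w_\theta|\Lambda_\theta(x)-h\Lambda_\theta(y)|<1 .
\end{equation}
The term $\theta=\theta_0$ forces $|1-h|<1/2$. The inequality is strict and involves a finite vector of likelihood ratios. By using rational boxes for that vector and the level sets of $U$, we can write $B$ as a countable union of measurable rectangles $A_j\times A_j'$, $j\ge1$, such that (\ref{eq:bad}) holds on $A_j\times A_j'$ with a single rational $h_j\in(1/2,3/2)$.

Start with $Q_0=Q_0'=P$ and define successively
\[
\alpha_j:=\frac{Q_{j-1}|_{A_j}\otimes Q'_{j-1}|_{A_j'}}{\max\{Q_{j-1}(A_j),\,Q'_{j-1}(A_j')\}},
\]
with $0/0=0$. Obtain $Q_j$ and $Q_j'$ by subtracting the first and second marginals of $\alpha_j$ from $Q_{j-1}$ and $Q_{j-1}'$. These measures are non-negative, and $Q_j(A_j)=0$ or $Q_j'(A_j')=0$. Put $\alpha:=\sum_j\alpha_j$ and $\beta:=\sum_jh_j\alpha_j$. Both marginals of $\alpha$ are at most $P$.

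Let $N_1$ be the union of the $A_j$ with $Q_j(A_j)=0$, and $N_2$ the union of the $A_j'$ with $Q_j'(A_j')=0$. The first marginal of $\alpha$ equals $P$ on $N_1$, and the second equals $P$ on $N_2$. Every $(x,y)\in B$ has $x\in N_1$ or $y\in N_2$. Hence $N:=N_1\cup N_2\cup\X_0^c$ and $w$ form a certificate, and
\[
2\alpha(\mathcal D)\ge P(N)\ge g-\eps|w|=g-2\eps-m/6=2m .
\]
By (\ref{eq:bad}), $\sum_\theta w_\theta\ell_\theta(\alpha,\beta)\le\alpha(\mathcal D)$. Multiplying $(\alpha,\beta)$ by $m/\alpha(\mathcal D)\le1$ gives the required element.

\emph{Step 2: some element of $\mathcal C$ satisfies $\sup_\theta\ell_\theta\le6\eps$.} Give $\X_0$ a Polish topology that generates its $\sigma$-algebra and makes the level sets of $U$ open and closed. The set $\mathcal C$ is convex, tight and weakly closed, hence weakly compact. The function $\ell_\theta$ is the supremum, over continuous $|\chi|\le1$, of
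\[
\int\chi(x,y)\Lambda_\theta(x)\,d\alpha-\int\chi(x,y)\Lambda_\theta(y)\,d\beta .
\]
Each of these affine maps is continuous on $\mathcal C$. Indeed, $\Lambda_\theta$ is an $L^1(P)$ limit of bounded continuous functions, and the bounds on the marginals make this approximation uniform on $\mathcal C$. So $\ell_\theta$ is convex and lower semicontinuous, and Step~1 and Proposition~\ref{p:facts}(i) give the claim.

\emph{Step 3: the statistic.} Take $(\alpha,\beta)$ from Step~2 and disintegrate:
\[
\tfrac13\alpha(dx,dy)=P(dx)\,a(x,dy),\qquad\tfrac13\beta(dx,dy)=P(dy)\,b(y,dx).
\]
The kernels $a$ and $b$ can be chosen with masses at most $1/3$ and $1/2$ everywhere, and zero off $\X_0$. Given $X=z$, let $S=(z,y)$ with probability $a(z,dy)$, let $S=(x,z)$ with probability $b(z,dx)$, and otherwise let $S=(z,z)$.

Under $P_\theta$, the two off-diagonal cases give $S$ the measures $\Lambda_\theta(x)\alpha/3$ and $\Lambda_\theta(y)\beta/3$. The kernel that picks a coordinate of $S$ by a fair coin therefore has error $\sup_\theta\ell_\theta/6\le\eps$. On $\mathcal D$ we have $T(x)\ne T(y)$, so any $\phi$ is wrong in at least one of the two cases. Under $P$ both cases have measure at least $\alpha/6$. Thus $P(T\ne\phi(S))\ge m/6$.
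\end{proof}

Quantizing conditional probabilities is a familiar way to obtain near sufficiency \citep[e.g.][]{HircheWinter}, and shifted grids are a familiar way to stabilize rounding \citep[e.g.][]{ILPS2022}. In the next proof, the weights and shifts must serve all parameter values simultaneously, however large the model is.

\begin{proof}[Proof of Method~\ref{m:exist}]
Below, $C$ denotes constants depending only on $A$ and $D$, and $C_\kappa$ denotes constants that may also depend on the mesh $\kappa$. Put $a:=1/(2D+2)$ and $b:=2(D+1)^2$.

\emph{Step 1: a weighted countable subfamily.} For $l\in\mathbb N$, choose a maximal $2^{-l}$-separated set $\Theta_l$, which is countable by (c). Let $J$ be the disjoint union of these sets. Put $c_j:=2^{-bl}$ for $j\in\Theta_l$, and $o_{ij}:=\int\min(f_i,f_j)\,d\mu=1-\|P_i-P_j\|$.

Fix $i\in J$ and $k\in\mathbb N$. At most $A2^{(k+1+l)D}$ points $j\in\Theta_l$ satisfy $2^k\le\rho(i,j)<2^{k+1}$. By (b), each of them has $c_j^ao_{ij}^{1-a}\le A2^{-l(D+1)}2^{-k(D+1/2)}$. At most $A2^{lD}$ points of $\Theta_l$ satisfy $\rho(i,j)<1$. Summing over $k$ and $l$ gives
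\begin{equation}
\label{eq:sum}
\sum_{j\in J}c_j^ao_{ij}^{1-a}\le C .
\end{equation}
The same count shows that, for each $R\ge1$, a large enough finite subset $F$ of $\{j:\rho(i,j)\le R\}$ satisfies
\begin{equation}
\label{eq:tail}
\sum_{j\in F}c_j\le CR^D,\qquad\sum_{j\notin F}c_j^ao_{ij}^{1-a}\le CR^{-1/2}.
\end{equation}
For $J'\subseteq J$ and $0<t\le1$, subadditivity of the minimum gives
\begin{equation}
\label{eq:min}
\int\min\Big(f_i,\ t\sum_{j\in J'}c_jf_j\Big)d\mu\le\sum_{j\in J'}\min(o_{ij},tc_j)\le t^a\sum_{j\in J'}c_j^ao_{ij}^{1-a}.
\end{equation}

Let $q:=\sum_jc_jf_j$. Taking $J'=J\setminus F$ and $R\to\infty$ in (\ref{eq:min}) shows that $P_i(q=\infty)=0$, and clearly $P_i(q=0)=0$. Define $\Pi_j:=c_jf_j/q$ on $\{0<q<\infty\}$ and $\Pi_j:=0$ elsewhere. With $\mu_q:=q\mathbf 1_{\{q<\infty\}}\mu$, we have $\Pi_j\mu_q=c_jP_j$.

\emph{Step 2: the statistic.} Let $0<\kappa<1/2$. Apply Proposition~\ref{p:facts}(ii), with $y=4/\kappa$, to the law of $\Pi_j$ modulo $\kappa$ under $P_j$. We obtain $t_j\in[\kappa,2\kappa)$ such that
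\begin{equation}
\label{eq:thin}
P_j\big(\mathrm{dist}(\Pi_j,t_j+\kappa\mathbb N)\le s\big)\le8s/\kappa\qquad\text{for all }s>0 .
\end{equation}
Let $T_j$ be the largest element of $\{0\}\cup(t_j+\kappa\mathbb N)$ that does not exceed $\Pi_j$, and put $T:=(T_j)_{j\in J}$. At most $1/\kappa$ coordinates are non-zero, so $T$ is countably valued. Also $0\le\Pi_j-T_j\le\min(\Pi_j,2\kappa)$.

\emph{Step 3: insufficiency.} A fibre of $T$ on which $T_j>0$ has $\mu_q$-measure at most $c_j/\kappa$. On each such fibre of positive measure, let $K$ be the normalized restriction of $\mu_q$. Define $K$ arbitrarily on the other fibres. The measure $\tilde P_i:=T_i\mu_q/c_i$ is at most $P_i$ and is a multiple of $K$ on every fibre. Hence both $\Law_i(X,T)$ and $\Law_i(X^*,T)$ dominate the image of $\tilde P_i$. By (\ref{eq:sum}) and (\ref{eq:min}), their distance is at most
\[
1-\tilde P_i(\X)\le c_i^{-1}\int\min(f_i,2\kappa q)\,d\mu\le Cc_i^{-1}\kappa^a .
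\]
By (a), every $P_\theta$ is within $A2^{-l}$ of some $P_i$ with $i\in\Theta_l$. Thus $\eta(T)\le2A2^{-l}+C2^{bl}\kappa^a$ for every $l$. Choosing $l$ and then $\kappa$, in terms of $A$, $D$ and $\delta$, gives $\eta(T)\le\delta$. This $\kappa$ is fixed from now on.

\emph{Step 4: a certificate.} Fix $\theta\in\Theta$, an arbitrary $l\in\mathbb N$ and $0<s<\kappa/2$. Choose $i\in\Theta_l$ with $\rho(\theta,i)\le2^{-l}$, and take $F$ from (\ref{eq:tail}) with $R=s^{-4}$. Let $N$ be the union of $\{q\in\{0,\infty\}\}$ and the sets
\[
N_1:=\{f_\theta>2f_i\},\quad N_2:=\Big\{\sum_{j\notin F}\Pi_j>s\Big\},\quad E_j:=\{\mathrm{dist}(\Pi_j,t_j+\kappa\mathbb N)\le s\},\ j\in J.
\]
First, $P_\theta(N_1)\le2\|P_\theta-P_i\|\le2A2^{-l}$. Second, Markov's inequality, (\ref{eq:tail}) and (\ref{eq:min}) give
\[
c_iP_i(N_2)\le s^{-1}\int\min\Big(f_i,\sum_{j\notin F}c_jf_j\Big)d\mu\le Cs .
\]
Third, on $E_j$ we have $\Pi_j\ge\kappa/2$, so that $c_if_i\le q\le2c_jf_j/\kappa$. By (\ref{eq:thin}),
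\[
c_iP_i(E_j)\le\frac2\kappa\min\Big(o_{ij},\frac{8sc_j}{\kappa}\Big)\le C_\kappa s^ac_j^ao_{ij}^{1-a}.
\]
Since $f_\theta\le2f_i$ off $N_1$, these bounds and (\ref{eq:sum}) yield $P_\theta(N)\le2A2^{-l}+C_\kappa2^{bl}s^a$.

Now let $x,y\notin N$ and $T_j(x)\ne T_j(y)$. A point of $t_j+\kappa\mathbb N$ lies between $\Pi_j(x)$ and $\Pi_j(y)$, so these numbers differ by more than $2s$. As $x,y\notin N_2$, this forces $j\in F$. The vectors $p:=(\Pi_j(x))_{j\in F}$ and $p':=(\Pi_j(y))_{j\in F}$ have sums in $[1-s,1]$. For $h'\ge0$, put $d:=\|p-h'p'\|_1$. Comparing sums gives $|1-h'|\,\|p'\|_1\le d+s$. Hence $2s\le\|p-p'\|_1\le2d+s$, that is, $d\ge s/2$. Consequently, for every $h\ge0$,
\[
\sum_{j\in F}c_j|f_j(x)-hf_j(y)|\ge\frac{s\,q(x)}2\ge\frac{s\,c_if_\theta(x)}4 .
\]
So $N$ and the weights $4c_j/(sc_i)$, $j\in F$, form a certificate for $T$ at $\theta$; weights attached to the same parameter are added. By (\ref{eq:tail}), $|w|\le C2^{bl}s^{-4D-1}$.

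For small $\eps$, take $s:=\eps^{1/(4D+2)}$. Then $\gamma_T(\eps)\le2A2^{-l}+C_\kappa2^{bl}s^a$ for all $l$. Choose $2^{-l}$ within a factor $2$ of $s^{a/(b+1)}$. Method~\ref{m:crit} gives $\omega_T(\eps)\le C_\kappa\eps^\alpha$ with $\alpha:=a/\{(b+1)(4D+2)\}$. The remaining $\eps$ are covered by enlarging $C_\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The forward implication follows from Method~\ref{m:exist}, and the reverse one from Lemma~\ref{l:mono}. For random samples, take $\rho:=\sqrt n\,H$. The affinity of two product laws is $(1-H^2)^n$, which lies between $1-\rho^2$ and $e^{-\rho^2}$. Hence $\|P_\theta-P_{\theta'}\|\le\sqrt2\,\rho$ and $1-\|P_\theta-P_{\theta'}\|\le e^{-\rho^2}$. Condition (c) is invariant under rescaling of the metric.
\end{proof}

The last proof starts from the observation of \citet{LeCam1974} that deleting a few observations costs little once the parameter has been localized. We localize with a quadratic test, chosen through an extremal problem of the kind used in minimax testing \citep{IngsterSuslina2003}. The same extremal problem supplies many directions that a nearly sufficient statistic must record.

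\begin{proof}[Proof of Method~\ref{m:convex}]
On $\mathcal F$ the Hellinger distance is equivalent to the $L^2(\nu)$ distance. In the finite-dimensional case, Corollary~\ref{cor} therefore applies.

Suppose now that $g_1,g_2,\dots\in\mathcal F$ are linearly independent, and fix $\eps\in(0,1)$. We construct non-randomized $S_n$ with $\eta(S_n)\le\eps$ for large $n$ and $\liminf e(T_n\mid S_n)\ge9/10-\eps$. A diagonal argument then finishes the proof.

\emph{Step 1: geometry.} Let $f_0:=\sum_{k\ge1}2^{-k}g_k\in\mathcal F$, $P:=f_0\nu$ and $\mathcal U:=\{f/f_0-1:f\in\mathcal F\}$. Norms refer to $P$. The set $\mathcal U$ is convex, is compact in $L^\infty$, and consists of functions of mean zero. Perturbing the weights $2^{-k}$ shows that it contains a neighbourhood of $0$ in subspaces of arbitrarily large finite dimension. Put
\[
\mathcal V_r:=\{v:\|v\|_2=1,\ rv\in\mathcal U\},\qquad\beta(r):=\sup\{\|u\|_\infty:u\in\mathcal U,\ \|u\|_2\le r\}.
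\]
By compactness, $\beta(r)\to0$ as $r\to0$. The set $\mathcal V_r$ is compact, and it is non-empty for $r\le r_0$, say. It contains $u/\|u\|_2$ whenever $u\in\mathcal U$ and $\|u\|_2\ge r$.

Let $\Psi_r$ be the element of least norm in the closed convex hull of $\{v\otimes v:v\in\mathcal V_r\}$ in $L^2(P\otimes P)$, and let $\sigma(r)$ be its norm. As a barycentre of this compact set, $\Psi_r$ is the kernel of a positive operator of trace $1$ that annihilates constants. Thus $\sigma(r)>0$. If $\mathcal V_r$ contains $k$ orthonormal vectors, then $\sigma(r)\le k^{-1/2}$, so $\sigma(r)\to0$ as $r\to0$. Minimality of the norm gives
\begin{equation}
\label{eq:proj}
\langle u,\Psi_ru\rangle\ge r^2\sigma(r)^2\qquad(u\in\mathcal U,\ \|u\|_2\ge r).
\end{equation}

\emph{Step 2: a test.} Let $B:=\sup_{u\in\mathcal U}\|1+u\|_\infty$. For $m\ge2$ observations from $(1+u)P$, the $U$-statistic with kernel $\Psi_r$ has mean $\mu_u:=\langle u,\Psi_ru\rangle$. Since $\|\Psi_ru\|_2^2\le\sigma(r)\mu_u$, Proposition~\ref{p:facts}(iii) bounds its variance by
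\[
4B\sigma(r)\mu_u/m+4B^2\sigma(r)^2/m^2 .
\]
Accept when the $U$-statistic is at most $r^2\sigma(r)^2/2$. By (\ref{eq:proj}) and Chebyshev's inequality, there is $L=L(\eps,B)$ with the following property. If $mr^2\sigma(r)\ge L$, then this test of $u=0$ against $\|u\|_2\ge r$ has both error probabilities at most $\eps$.

Let $m:=\lfloor n/2\rfloor$, and let $r=r_n$ be the largest number $2^{-k}r_0$, $k\in\mathbb N$, with $mr^2\sigma(r)<L$. Then $r\to0$. For large $n$ we have $4mr^2\sigma(2r)\ge L$, so the test is available at radius $2r$. Writing $\lambda:=nr^2$ and $\sigma:=\sigma(r)$, we obtain
\begin{equation}
\label{eq:scale}
\lambda\ge\frac{L}{4\sigma(2r)}\to\infty,\qquad\sigma\le\frac{3L}{\lambda}.
\end{equation}

\emph{Step 3: deleting observations.} Call $I\subseteq\{1,\dots,n\}$ \emph{admissible} if $|I|\le\eps^2/(4r^2)$. For large $n$ this implies $|I|\le n/2$. Apply the test at radius $2r$ to the first $m$ observations outside $I$. Let $S_I$ report the outcome of the test, together with $X_{I^c}$ if it accepts and with $X$ if it rejects.

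Reconstruct the missing observations by independent draws from $P$. By Pinsker's inequality, the error under $u$ is at most the acceptance probability times $\min(1,\sqrt{|I|}\,\|u\|_2)$. The first factor is at most $\eps$ when $\|u\|_2\ge2r$, and the second is at most $\eps$ otherwise. So $\eta(S_I)\le\eps$ for every admissible $I$. From now on, $X$ has law $P^{\otimes n}$.

\emph{Step 4: what $T_n$ must record.} Choose finitely many $v_j\in\mathcal V_r$ and probability weights $\pi_j$ with $\|\sum_j\pi_jv_j\otimes v_j\|_2\le2\sigma$. Put
\[
\Phi:=(\sqrt{\pi_j}\,v_j)_j,\qquad W(x):=n^{-1/2}\sum_{i=1}^n\Phi(x_i),\qquad Z_j(x):=n^{-1/2}\sum_{i=1}^nv_j(x_i).
\]
Then $|\Phi|\le\beta(r)/r$, and the covariance $\Gamma$ of $\Phi$ satisfies $\mathrm{tr}\,\Gamma=1$ and $\mathrm{tr}\,\Gamma^2\le4\sigma^2$. We claim that, for a universal $\delta_0$ and large $n$, there is a countably valued function $\widehat W$ of $T_n$ with
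\begin{equation}
\label{eq:record}
\Pr\big(|W-\widehat W|\le1/12\big)\ge9/10 .
\end{equation}

Since $\lambda\ge1$, the function $u_j:=v_j/\sqrt n$ lies in $\mathcal U$, and $\|u_j\|_\infty\le\beta(r)$. The sum $\sum_iu_j(X_i)^2$ has mean $1$ and variance at most $\beta(r)^2$. Hence the log-likelihood ratio of $u_j$ to $0$ is $Z_j-1/2+o_P(1)$, uniformly in $j$. Let $\psi(z):=(1+e^{1/2-z})^{-1}$, and take a kernel with error at most $\delta:=2\delta_0$ for $T_n$. The law of $X^*$ is within $\delta$ of that of $X$, so Lemma~\ref{l:sym} gives
\[
\E\sum_j\pi_j\big|\psi(Z_j(X))-\psi(Z_j(X^*))\big|\le9\delta+o(1).
\]
Also $\E Z_j^4\le3+\beta(r)^2\le4$. So, with probability at least $0.96-\delta$, we have $\sum_j\pi_jZ_j^4\le200$ at both $X$ and $X^*$. There is a universal $C_0$ such that
\[
|z-z'|^2\le C_0|\psi(z)-\psi(z')|+10^{-5}(z^4+z'^4)\qquad(z,z'\in\mathbb R),
\]
because the last term suffices outside a bounded square, and $\psi'$ is bounded away from zero on bounded intervals. By Markov's inequality, a small universal $\delta_0$ ensures that $|W(X)-W(X^*)|^2\le0.006<1/144$ with probability at least $9/10$, for large $n$. Represent $X^*$ as a function of $T_n$ and an independent uniform variable, and fix a value of that variable at which this bound holds. Rounding $W(X^*)$ to a fine grid proves (\ref{eq:record}).

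\emph{Step 5: a small-ball bound.} Let $X^{(t)}$ be obtained from $X$ by replacing each coordinate, independently with probability $1-e^{-t}$, by a fresh draw from $P$. We claim that, for every fixed $M>0$ and all large $n$,
\begin{equation}
\label{eq:ball}
\Pr\big(|W(X)-W(X^{(1)})|\le1/6\big)\le2e^{-M\lambda}.
\end{equation}
We use the characteristic-function method of \citet{Esseen1966}. Let $\mathcal H$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at most $8\sigma^2$. The other eigenvalues sum to at most $1/2$. Let $\Delta$ be the projection onto $\mathcal H$ of the difference of two independent copies of $\Phi$. Then
\[
\E|\Delta|^2\ge1,\qquad\E\langle g,\Delta\rangle^2\le16\sigma^2|g|^2,\qquad|\Delta|\le2\beta(r)/r .
\]
Put $\tau^2:=72M\lambda$, and for $g\in\mathcal H$ define
\[
F(g):=\Big\{n\,\E\sin^2\Big(\frac{\tau\langle g,\Delta\rangle}{2\sqrt n}\Big)\Big\}^{1/2}.
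\]
This function is $2\tau\sigma$-Lipschitz. Let $G$ be standard Gaussian in $\mathcal H$. Since $\tau^2|\Delta|^2/(2n)\le144M\beta(r)^2\le1$ for large $n$,
\[
\E F(G)^2=\frac n2\,\E\Big(1-e^{-\tau^2|\Delta|^2/(2n)}\Big)\ge\frac{\tau^2}8 .
\]
For large $n$, Proposition~\ref{p:facts}(iv) now gives $\E F(G)\ge\tau/3$ and then
\[
\Pr\big(F(G)\le\tau/6\big)\le e^{-1/(288\sigma^2)}\le e^{-\tau^2/36}.
\]
The last inequality uses (\ref{eq:scale}): $\sigma^{-2}$ is at least of order $\lambda^2$, while $\tau^2$ is of order $\lambda$.

Let $Y$ be the projection of $W(X)-W(X^{(1)})$ onto $\mathcal H$. By independence,
\[
\E e^{\mathrm i\tau\langle g,Y\rangle}=\big\{1-2(1-e^{-1})F(g)^2/n\big\}^n\le e^{-F(g)^2}.
\]
The base is positive because $\Delta$ has a non-negative characteristic function. Averaging over $g=G$ gives $\E e^{-\tau^2|Y|^2/2}\le2e^{-\tau^2/36}$. Hence $\Pr(|Y|\le1/6)\le2e^{-\tau^2/72}$, which proves (\ref{eq:ball}).

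\emph{Step 6: conclusion.} Consider the disjoint sets $E_z:=\{\widehat W=z,\ |W-z|\le1/12\}$, and put
\[
p(t):=\sum_z\Pr\big(X\in E_z,\ X^{(t)}\in E_z\big).
\]
By Proposition~\ref{p:facts}(v), $p(t)=\sum_ka_ke^{-kt}$ with $a_k\ge0$ and $\sum_ka_k\le1$. H\"older's inequality gives $p(t)\le p(1)^t$ for $0<t<1$, and (\ref{eq:ball}) gives $p(1)\le2e^{-M\lambda}$. Take $t:=\eps^2/(40\lambda)$. Then $\limsup_np(t)\le e^{-M\eps^2/40}$ for every $M$, so $p(t)\to0$.

The random set $I$ of replaced coordinates has $\E|I|\le nt$, so it is admissible with probability at least $9/10$. Given $I$, the probability in the definition of $p(t)$ equals $\E\sum_z\Pr(E_z\mid X_{I^c})^2$. Hence there are deterministic admissible sets $I=I_n$ for which this expectation tends to $0$, and therefore $\E\sup_z\Pr(E_z\mid X_{I^c})\to0$.

A correct guess of $T_n$ gives a correct guess of $\widehat W$. When the test accepts, a guess based on $S_I$ is a function of $X_{I^c}$. The test rejects with probability at most $\eps$, and $X\notin\bigcup_zE_z$ with probability at most $1/10$. Thus, uniformly in $\phi$,
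\[
\Pr\big(T_n=\phi(S_I)\big)\le\eps+\tfrac1{10}+o(1).\qedhere
\]
\end{proof}

\appendix
\section{Background}
\label{sec:background}

\begin{definition}
A model is a triple $(\X,\Sigma,\{P_\theta\}_{\theta\in\Theta})$ in which $(\X,\Sigma)$ is standard Borel and each $P_\theta$ has a density $f_\theta:\X\to[0,\infty)$ with respect to a common $\sigma$-finite measure $\mu$. The non-empty set $\Theta$ carries no further structure. A statistic is a measurable map from $\X$ into a standard Borel space. A randomized statistic may also depend on a uniform variable that is independent of the observation $X$.
\end{definition}

\begin{definition}
\label{def:dim}
A set is $r$-separated if its distinct points are at distance at least $r$. The Hellinger distance is given by $H(f,f')^2:=1-\int\sqrt{ff'}$. A family of densities has finite Hellinger dimension if $H$ satisfies condition (c) of Method~\ref{m:exist} for some $A$ and $D$.
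\end{definition}

\begin{proposition}
\label{p:facts}
The following standard results hold.
\begin{enumerate}[label=(\roman*)]
\item \citep{Fan1953} Let $\ell_\theta$, $\theta\in\Theta$, be real, convex, lower semicontinuous functions on a non-empty compact convex subset of a Hausdorff topological vector space. If every finite convex combination of them has minimum at most $c$, then $\sup_\theta\ell_\theta\le c$ at some point.
\item (Hardy--Littlewood inequality) Let $Q$ be a probability measure on a circle and $y>0$. The centres of the closed arcs $I$ with $Q(I)>y\,\mathrm{length}(I)$ form a set of length at most $3/y$.
\item \citep{Hoeffding1948} The $U$-statistic of $m\ge2$ i.i.d.\ observations with symmetric kernel $\Psi$ has variance at most $4\zeta_1/m+4\zeta_2/m^2$, where $\zeta_1:=\mathrm{Var}\,\E[\Psi(X_1,X_2)\mid X_1]$ and $\zeta_2:=\mathrm{Var}\,\Psi(X_1,X_2)$.
\item \citep[Chapters 3 and 5]{BLM2013} If $G$ is standard Gaussian and $F$ is $c$-Lipschitz, then $\mathrm{Var}\,F(G)\le c^2$ and $\Pr(F(G)\le\E F(G)-s)\le e^{-s^2/(2c^2)}$ for $s>0$.
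\item \citep[Chapter 8]{ODonnell2014} Every $g\in L^2(P^{\otimes n})$ has an orthogonal decomposition $g=\sum_{k=0}^ng_k$ such that $\E\,g(X)g(X^{(t)})=\sum_ke^{-kt}\|g_k\|_2^2$ for all $t\ge0$, where $X^{(t)}$ resamples each coordinate independently with probability $1-e^{-t}$.
\end{enumerate}
\end{proposition}

\end{document}
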